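# Limits of Sparse Approximation of the Koopman Operator: Bounded Dictionaries, Undersampling and Besicovitch Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for sparse variants of Extended Dynamic Mode Decomposition (EDMD) require a bounded orthonormal dictionary and a Koopman matrix with nearly sparse rows. We show that these requirements conflict when the number $l$ of features grows in a fixed dimension. For any two uniformly bounded orthonormal dictionaries on a cube and any $\eta>0$, the $l^{1-\eta}$ largest entries of a row carry vanishing energy, on average over rows and over quadratic perturbations of the map. For Fourier, Chebyshev or Legendre features and an orthonormal expansion dictionary bounded by $B$, we find the optimal row sparsity at fixed accuracy, up to constants:
$$s_*=\max\Big\{\sqrt l,\ \frac{l}{B^2\log(e+\sqrt l/B^2)}\Big\}.$$
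The lower bound holds on average over any smooth family of maps into the open cube whose 2-jets vary freely. A single dictionary, built from a Besicovitch set, attains it for all maps in a $C^3$ ball with values in a fixed compact subset of the open cube. For these features, the best uniformly bounded dictionary therefore saves exactly a factor of order $\log l$. Up to logarithms, $s_*$ is also the number of samples needed, with the best dictionary, for every LASSO-EDMD minimizer to be accurate.

## 1 Introduction

A map $T:\mathbb X\to\mathbb X$ acts linearly on observables through its *Koopman operator* $\varphi\mapsto\varphi\circ T$. EDMD [17] fits an $l\times m$ matrix to $n$ snapshot pairs, so as to express $l$ evolved features in an expansion dictionary of size $m$. Its convergence is studied in [11]. The least-squares fit is unique only if $n\ge m$.

To go below this threshold, Fassler, Morris, Bramburger and Brugiapaglia [6] add $\ell_1$ regularization, following work on sparse model identification [15]. For an orthonormal dictionary bounded by $B$, their Theorems 3 and 4 require $B^2s$ samples up to logarithms. The error is controlled by the distance of the rows of the Koopman matrix from $s$-sparse vectors. The value of these guarantees thus depends on how small $s$ can be. It is small for the coordinate functions of a sparse polynomial map. We ask what happens when the feature dictionary grows, as it must if the operator itself is to be approximated.

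Earlier answers concern particular dictionaries. The Beurling–Helson theorem and its quantitative forms [2, 12] show that nonlinear changes of variable spread Fourier coefficients. Closest to our work, Demanet and Ying [5] represent a warped oscillation of frequency $k$ in the plane by $O(k)$ wave atoms. This corresponds to the term $\sqrt l$ in $s_*$, but wave atoms are not uniformly bounded. We know of no published result that optimizes over all dictionaries with a given bound.

**Main Contributions:** Theorem 1 shows that, on average over quadratic perturbations of the map, no pair of uniformly bounded orthonormal dictionaries compresses the Koopman matrix by a power of $l$. Theorem 2 sharpens the lower bound to $s_*$ for the three classical feature dictionaries and nondegenerate smooth families of maps. In that setting, the guarantees of [6] are informative only when $n\gtrsim l\log^2l$, whatever the value of $B$. Theorem 3 constructs a dictionary that attains $s_*$, including its logarithm, for these features and $C^3$ maps. With this dictionary, LASSO-EDMD succeeds from $s_*$ samples up to logarithms. Throughout, the dimension and the accuracy are fixed.

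## 2 A lower bound for arbitrary bounded dictionaries

This section reduces sample complexity to row sparsity and then bounds the latter for general features.

Let $\mathbb X=[-1,1]^d$, and let $\rho$ be the uniform or Chebyshev probability measure, with density $\rho(x)$. Unmarked norms and inner products are those of $L^2_\rho(\mathbb X)$. The features are $\phi_1,\dots,\phi_l$. The expansion dictionary $\vec\psi=(\psi_1,\dots,\psi_m)$ is orthonormal, satisfies $|\psi_j|\le B$, and may have any size $m$. Constants in $\lesssim$ never depend on the dictionaries, their sizes or bounds, or the sparsity. Dependence on an auxiliary parameter $\delta$ is shown by a subscript.

Given points $x^{(1)},\dots,x^{(n)}$, set $\Psi_n=(\psi_j(x^{(q)}))_{j,q}$ and $\Phi_n=(\phi_i(Tx^{(q)}))_{i,q}$. LASSO-EDMD and its basis pursuit variant QCBP-EDMD are
$$\min_K\ \|\Phi_n-K\Psi_n\|_F^2+\lambda\|K\|_{F,1},\qquad \min_K\ \|K\|_{F,1}\ \text{ subject to }\ \|\Phi_n-K\Psi_n\|_F\le\sigma,$$
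where $\|K\|_{F,1}=\sum_{i,j}|K_{ij}|$. (The second objective is printed as $\|K\|_F$ in [6]. We use the $\ell_1$ norm, as its recovery theorem requires.) Call a matrix *$s$-sparse* if each row has at most $s$ nonzero entries. The following fact is standard; compare [7, Chapter 3].

**Lemma 1.** *For any data, if either problem has a minimizer, then it has a $2n$-sparse minimizer. In particular, a unique minimizer is $2n$-sparse.*

*Proof.* Suppose a row $(c_j)$ has more than $2n$ nonzero entries. The corresponding vectors $c_j(\psi_j(x^{(q)}))_q\in\mathbb C^n$ satisfy a nontrivial linear relation with real coefficients $a_j$. Choose its sign so that $\sum a_j|c_j|\le0$. Replace $c_j$ by $(1+ta_j)c_j$, and increase $t$ from zero until an entry vanishes. This preserves $K\Psi_n$ and does not increase $\|K\|_{F,1}$. Repeat. $\square$

We measure the error of a matrix $K$ by
$$\mathcal E_T(K)=\frac1l\sum_{i=1}^l\|\phi_i\circ T-(K\vec\psi)_i\|^2 .$$
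The energy in the $s$ largest coefficients is described by
$$\|f\|_{(s)}^2=\max_{|S|\le s}\sum_{j\in S}|\langle f,\psi_j\rangle|^2,\qquad G_s(T)=\frac1l\sum_{i=1}^l\|\phi_i\circ T\|_{(s)}^2 .$$
By orthonormality, every $s$-sparse $K$ satisfies
$$\mathcal E_T(K)\ge\mathcal E_T(0)-G_s(T).\tag{1}$$
Thus $G_s(T)$ is the most that an $s$-sparse matrix can gain over the zero matrix. The quantity $\|\cdot\|_{(s)}$ is a seminorm, and
$$\|f\|_{(s)}\le\|f\|,\qquad \|f\|_{(s)}^4\le s\sum_j|\langle f,\psi_j\rangle|^4.\tag{2}$$

A dictionary can be tailored to one map, so we average over a family. Identify $t\in\mathbb R^D$ with the quadratic map $Q_t(x)=\sum_{|\gamma|\le2}t_\gamma x^\gamma$, where $t_\gamma\in\mathbb R^d$. We write $\mathbb E_t$ for the average over a closed cube $\Theta$ of parameters, which may be arbitrarily small.

**Theorem 1 (No polynomial compression).** *Let $T_0$ be measurable, and suppose $T_t=T_0+Q_t$ maps $\mathbb X$ into $\mathbb X$ for $t\in\Theta$. For $0<\epsilon,\eta<1$ there is $c=c(d,\rho,\Theta,\epsilon,\eta)>0$ with the following property. For all orthonormal features bounded by $B_\phi$ and every orthonormal expansion dictionary bounded by $B$,*
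$$s\le \frac{c\,l^{1-\eta}}{B_\phi^2B^2}\quad\Longrightarrow\quad \mathbb E_t\,G_s(T_t)\le\epsilon .$$

The proof uses the square function estimate of Guth, Wang and Zhang [8, Theorem 1.1]. After a linear change of variables and a splitting into $O(1)$ pieces, it reads as follows. Let $\kappa\ge1$, and partition $[-1,1]$ into intervals $J$ of length $\asymp\kappa^{-1/2}$. Let $f_J$ be Schwartz functions on $\mathbb R^3$ with Fourier support within distance $1$ of $\{\mu(1,y,y^2):y\in J,\ \mu\asymp\kappa\}$. Then, for every $\eta'>0$,
$$\Big\|\sum_Jf_J\Big\|_{L^4}\lesssim_{\eta'}\kappa^{\eta'}\Big\|\Big(\sum_J|f_J|^2\Big)^{1/2}\Big\|_{L^4}.\tag{3}$$
The same holds for $\ell_2$-valued $f_J$: apply (3) to random signed sums of the components and use Khintchine's inequality.

*Proof of Theorem 1.* **Step 1: Reduce to one frequency band.** Fix a small $\delta>0$. We may assume $\delta l\ge1$, since otherwise $c\le\delta$ forces $s=0$. Extend the features by zero to $\mathbb R^d$. As $\rho(x)$ is bounded below, $\|\phi_i\|_{L^2(\mathbb R^d)}\lesssim1$. Integrating first in the constant coefficient of $Q_t$ gives
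$$\mathbb E_t|u(T_tx)|^2\lesssim\|u\|_{L^2(\mathbb R^d)}^2\qquad\text{for all }u\text{ and }x.\tag{4}$$
Choose $\mathbb X'\subset\mathbb X$ with $\rho(\mathbb X\setminus\mathbb X')\le\delta$ and $\rho(x)\lesssim_\delta1$ on $\mathbb X'$. By (4), the part of $\phi_i\circ T_t$ outside $\mathbb X'$ has mean squared norm $O(\delta)$.

Put $\kappa_0=(\delta l)^{1/d}$. A smooth Littlewood–Paley decomposition writes
$$\phi_i=u_i^0+\sum_{\kappa,\mathbf e}u_i^{\kappa,\mathbf e}\quad\text{in }L^2(\mathbb R^d),$$
where $\kappa\in\{\kappa_0,2\kappa_0,4\kappa_0,\dots\}$ and $\mathbf e$ runs over the signed coordinate vectors. The function $u_i^0$ is the convolution of $\phi_i$ with a fixed kernel of squared $L^2$ norm $O(\kappa_0^d)$. Bessel's inequality therefore gives $\sum_i|u_i^0(y)|^2\lesssim\delta l$ for all $y$. Every other piece $u$ has Fourier support in $\{|\xi|\lesssim\kappa,\ \xi\cdot\mathbf e\ge\kappa\}$ and satisfies $\|u\|_\infty\lesssim B_\phi$ and $\|u\|_{L^2(\mathbb R^d)}\lesssim1$.

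Set $g_j(x)=1_{\mathbb X'}(x)\rho(x)\overline{\psi_j(x)}$. We will prove, for each such $u$, that
$$\sum_j\mathbb E_t\Big|\int u(T_tx)g_j(x)\,dx\Big|^4\lesssim_\delta B_\phi^2B^2\kappa^{-d(1-\eta)}.\tag{5}$$
Given (5), we use (2), the triangle inequality and a geometric sum over $\kappa$ to obtain
$$(\mathbb E_tG_s(T_t))^{1/2}\le C\delta^{1/2}+C_\delta\,(sB_\phi^2B^2l^{\eta-1})^{1/4}.$$
The theorem follows by choosing $\delta$ and then $c$.

**Step 2: Pass to a square function.** Fix $j$. Partition $\mathbb X$ into cubes $I$ of side $h=1/\lceil\sqrt\kappa\rceil$, with centres $x_I$. Let $\chi$ be a Schwartz function on $\mathbb R^D$ with $|\chi|\ge1$ on $\Theta$ and Fourier support in the unit ball. Define
$$M_I(t)=\chi(t)\int_Iu(T_0x+Q_tx)\,g_j(x)\,dx,\qquad H_I=|M_I|^2 .$$
We view a frequency $\omega\in\mathbb R^D$ as a linear functional on quadratic maps. The Fourier support of $M_I$ lies within distance $1$ of the functionals $Q\mapsto\xi\cdot Q(x)$, with $x\in I$ and $\xi\in\operatorname{supp}\hat u$.

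For $1\le p\le d$, consider the three coordinates of $t$ that multiply $\mathbf e$, $x_p\mathbf e$ and $x_p^2\mathbf e$. In these variables, the frequencies are within distance $1$ of $(\xi\cdot\mathbf e)(1,x_p,x_p^2)$. Apply the vector-valued form of (3) in these variables, with the others frozen, successively for $p=1,\dots,d$. The $p$th application splits the $p$th coordinate of $x$. The result is
$$\int\Big|\sum_IM_I\Big|^4dt\lesssim\kappa^{d\eta/2}\int\Big(\sum_IH_I\Big)^2dt.\tag{6}$$

**Step 3: Count overlaps.** This step follows the Kakeya-type argument in [8]. For $\omega\in\operatorname{supp}\hat H_I$ and $1\le i\le d$, define the moments
$$\alpha_i=\omega(\mathbf e_i),\quad \beta_i=\big(\omega((x-x_I)_p\mathbf e_i)\big)_p,\quad \gamma_i=\big(\omega((x-x_I)_p(x-x_I)_q\mathbf e_i)\big)_{p,q}.$$
They satisfy $|\alpha_i|\lesssim h^{-2}$, $|\beta_i|\lesssim h^{-1}$ and $|\gamma_i|\lesssim1$.

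Suppose also that $\omega\in\operatorname{supp}\hat H_{I'}$, and put $z=x_I-x_{I'}$. The second moment about $x_{I'}$ equals $\gamma_i+\beta_iz^\top+z\beta_i^\top+\alpha_izz^\top$, and it too is $O(1)$. The symmetric part of $zb^\top$ has Frobenius norm at least $|z||b|/\sqrt2$. Hence
$$|z|\,|2\beta_i+\alpha_iz|\lesssim1 .$$
It follows that $z$ is within $O(\min\{|\alpha_i|^{-1/2},|\beta_i|^{-1}\})$ of $0$ or, if $\alpha_i\ne0$, of $-2\beta_i/\alpha_i$.

Let $r$ range over $\{h,2h,4h,\dots\}\cap[h,1]$. Take the largest $r$ with $r^2|\alpha|+r|\beta|\le C_0$, where $C_0$ is large enough that $r=h$ qualifies. Then $z$ lies in at most two balls of radius $O(r)$. The number $\mathcal N(\omega)$ of possible cubes $I'$ is therefore $O((r/h)^d)$, and so
$$\mathcal N(\omega)\lesssim\sum_r(r/h)^d\exp\big(-\tfrac12(r^4|\alpha|^2+r^2|\beta|^2)\big).$$
The exponential equals $\mathbb E\,e^{\mathrm i\omega(U)}$ for the random affine map
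$$U(x)=U_{I,r}(x)=r^2a+r\,b\,(x-x_I),$$
where $a\in\mathbb R^d$ and $b\in\mathbb R^{d\times d}$ have independent standard Gaussian entries. Plancherel's theorem and the Cauchy–Schwarz inequality now give
$$\int\Big(\sum_IH_I\Big)^2dt\lesssim\sum_I\int\mathcal N|\hat H_I|^2d\omega\lesssim\sum_{I,r}(r/h)^d\int H_I(t)\,\mathbb EH_I(t+U_{I,r})\,dt.\tag{7}$$

**Step 4: Use the bounds on both dictionaries.** Let $x,y\in I$. Conditionally on $U(y)$, the vector $U(x)$ is Gaussian with covariance $\sigma^2\mathrm{Id}$. Here $\sigma/r$ is the distance in $\mathbb R^{1+d}$ from $(r,x-x_I)$ to the line spanned by $(r,y-x_I)$. Since $r\ge h$, we have $\sigma\gtrsim r|x-y|$.

The frequencies of $u$ have size $\asymp\kappa$, so its convolution with this Gaussian is uniformly $O(B_\phi(1+\kappa\sigma)^{-d-1})$. Expanding the square in $H_I$ and conditioning on $U(y)$ gives, for every $t$,
$$\mathbb EH_I(t+U)\lesssim_\delta B_\phi^2B^2\int_I\int_I\frac{dx\,dy}{(1+\kappa r|x-y|)^{d+1}}\lesssim B_\phi^2B^2\frac{h^d}{(\kappa r)^d}.$$
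Thus (7) is at most $C_\delta B_\phi^2B^2\kappa^{-d}\log(2\kappa)\sum_I\int H_I\,dt$.

Finally we sum over $j$. Bessel's inequality on each $I$, followed by the argument for (4), gives
$$\sum_j\sum_I\int H_I\,dt\le\int|\chi(t)|^2\|u\circ T_t\|^2dt\lesssim1.$$
Together with (6), this proves (5). $\square$

Suppose $B$ and $B_\phi$ are fixed and $n\le l^{1-\eta}$. By (1), the minimizers in Lemma 1 then improve on the zero matrix by only $o(1)$ on average. This holds for every $\lambda$ and $\sigma$ and for any choice of sample points, including adaptive choices and trajectories. It covers square EDMD with any uniformly bounded orthonormal system.

## 3 Sharpening the bound for classical features

We now remove the loss $l^\eta$ for the orthonormal features used in [6]. We also allow the map to depend nonlinearly on its parameters, so that flows are included.

The *classical features of degree $k$* are either the Fourier modes $e^{\mathrm i\pi\nu\cdot y}$ with $\nu\in\{-k,\dots,k\}^d$, or the tensorized orthonormal Chebyshev or Legendre polynomials with $\nu\in\{0,\dots,k\}^d$. Thus $l\asymp k^d$. On each closed cube $Y\subset(-1,1)^d$ they have the form
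$$\phi_\nu(y)=\sum_pa_{\nu,p}(y)\,e^{\mathrm i\nu\cdot\vartheta_p(y)},\tag{8}$$
with at most $2^d$ terms. Here $\vartheta_p(y)$ is $\pi y$ or $(\pm\arccos y_1,\dots,\pm\arccos y_d)$, and the amplitudes $a_{\nu,p}$ are uniformly bounded and equicontinuous on $Y$.

Only the Legendre case needs comment. In one variable, Laplace's formula [16, Theorem 8.21.2] gives
$$\phi_\nu(\cos\theta)=2(\pi\sin\theta)^{-1/2}\cos\big((\nu+\tfrac12)\theta-\tfrac\pi4\big)+o(1)$$
uniformly on $Y$. The remainders, multiplied by $e^{-\mathrm i\nu\theta}$, are continuous and tend uniformly to zero, so they can be absorbed into one amplitude. Tensor products give (8). Averaging the squares in these formulas also shows that $\mathcal E_T(0)\ge(2/\pi)^d-o(1)$ whenever $T(\mathbb X)\subset Y$.

**Assumption 1.** *The map $(t,x)\mapsto T_t(x)$ is smooth from $\Theta\times\mathbb X$ to $(-1,1)^d$, where $\Theta$ is a closed cube. At almost every $(t,x)$, the map $t\mapsto(T_t(x),DT_t(x),D^2T_t(x))$ is a submersion into the space of 2-jets.*

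This holds for $T_0+Q_t$ whenever $T_0$ is smooth and the values lie in the open cube.

It also holds for the time-$\tau$ maps of $\dot x=V(x)+Q_t(x)$, for all $\tau>0$ outside a discrete set, if $V$ is analytic, $V$ points strictly inward on $\partial\mathbb X$, and $\Theta$ is a small cube about $0$. Indeed, the Jacobian determinant of the jet map is analytic in $(\tau,t,x)$ and equals $\tau^D(c_0+O(\tau))$ with $c_0\ne0$. The rescaled Thomas model of [6] is such a field $V$.

**Theorem 2 (Sharp lower bound).** *Suppose Assumption 1 holds, and let $0<\epsilon<1$. There is $c>0$, depending only on the family, $\rho$ and $\epsilon$, with the following property. For classical features of any degree and every orthonormal expansion dictionary bounded by $B$,*
$$s\le c\,s_*\quad\Longrightarrow\quad\mathbb E_t\,G_s(T_t)\le\epsilon,\qquad\text{where }\ s_*=\max\Big\{\sqrt l,\ \frac{l}{B^2\log(e+\sqrt l/B^2)}\Big\}.$$

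The main ingredient is a several-variable form of the $L^4$ argument from planar restriction theory, as given by Hörmander [9]. The logarithm arises as in Córdoba's Kakeya estimate [4].

**Lemma 2.** *Let $\Gamma(t,x)\in\mathbb R^d$ be smooth, and suppose $t\mapsto(D_x\Gamma,D_x^2\Gamma)$ is a submersion at $(t_0,x_0)$. There is a neighbourhood $\Theta_0\times U_0$ of this point such that, for all $|\nu|\ge1$ and all bounded $g$ supported in $U_0$,*
$$\int_{\Theta_0}\Big|\int g(x)e^{\mathrm i\nu\cdot\Gamma(t,x)}dx\Big|^4dt\lesssim|\nu|^{-2d}\iint\frac{|g(x)g(y)|^2}{(|x-y|+|\nu|^{-1/2})^d}\,dx\,dy.$$

*Proof.* Let $U_0$ be the ball of radius $r$ about $x_0$. Write four of its points as $x=z+w$, $y=z-w$, $x'=z'+w'$ and $y'=z'-w'$. Set
$$p=w-w',\qquad q=w+w',\qquad\Delta=|z-z'|+|p||q|.$$
Every smooth $f$ satisfies
$$f(x)+f(y)-f(x')-f(y')=2Df(x_0)(z-z')+D^2f(x_0)[p,q]+O(r\|f\|_{C^3}\Delta).\tag{9}$$
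To see this, first move $z$ to $z'$ with $w$ fixed, which produces the first term. The remaining difference is exactly $\iint_{[-1/2,1/2]^2}D^2f(z'+ap+bq)[p,q]\,da\,db$.

Put $\kappa=|\nu|$, $S=\nu\cdot\Gamma/\kappa$ and
$$\Omega(t)=S(t,x)+S(t,y)-S(t,x')-S(t,y').$$
Applying (9) to the $t$-derivatives of $S$ shows that each derivative of $\Omega$ is $O(\Delta)$.

By the submersion hypothesis, the linear map $(v,A)\mapsto\nabla_t(2D_xS\,v+\langle D_x^2S,A\rangle)$, with $A$ symmetric, is injective at $(t_0,x_0)$, uniformly in $\nu/\kappa$. Take $v=z-z'$ and let $A$ be the symmetric part of $pq^\top$. For small $r$, (9) then gives $|\nabla_t\Omega|\gtrsim\Delta$ near $t_0$.

Let $\chi\ge0$ be a smooth cutoff supported there and equal to $1$ on a neighbourhood $\Theta_0$ of $t_0$. Integration by parts gives
$$\Big|\int\chi e^{\mathrm i\kappa\Omega}dt\Big|\lesssim(1+\kappa\Delta)^{-2d-2}.$$
Expand the fourth power. Use $2|g(x)g(y)g(x')g(y')|\le|g(x)g(y)|^2+|g(x')g(y')|^2$ and the symmetry of $\Delta$. It remains to integrate the last bound in $(z',w')$.

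The substitution $w'\mapsto-w'$ exchanges $p$ and $q$, so we may assume $|q|\ge|p|$. Then $|q|\ge\max\{|w|,|p|\}$, and the integral is at most a constant times
$$\kappa^{-d}\min\{(\kappa|w|)^{-d},\kappa^{-d/2}\}\asymp\kappa^{-2d}(|x-y|+\kappa^{-1/2})^{-d}.\qquad\square$$

*Proof of Theorem 2.* **Step 1: Localize.** Fix a small $\delta>0$. Since $s_*\le l$, we may assume $k\ge1/\delta$ by decreasing $c$. All values of the family lie in one closed cube $Y\subset(-1,1)^d$, on which the features are uniformly bounded. The indices with $|\nu|<\delta k$ therefore contribute $O(\delta)$ to $G_s$, and we discard them.

Each $\vartheta_p$ is a local diffeomorphism, so Lemma 2 applies to every $\Gamma=\vartheta_p\circ T_t$ on an open set of full measure. Choose finitely many non-overlapping products of cubes $\Theta'\times U$ in the interior of $\Theta\times\mathbb X$ with the following properties:

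- Lemma 2 holds on each of them.
- They cover all but probability $\delta$ of $\Theta\times\mathbb X$.
- On each of them, every amplitude $a_{\nu,p}(T_tx)$ varies by at most $\delta$.

Up to a mean square error $O(\delta)$, the function $\phi_\nu(T_tx)$ is then a combination, with bounded coefficients, of $J$ functions of the form
$$f_t(x)=1_{\Theta'}(t)1_U(x)\,e^{\mathrm i\nu\cdot\vartheta_p(T_tx)}.$$
The number $J$ depends on $\delta$ but not on $\nu$ or $k$.

**Step 2: Remove the dependence on $m$.** Fix a small $\delta'>0$. Divide $U$ into $\lceil k/\delta'\rceil^d$ equal cubes, and let $P$ be the orthogonal projection onto the span of their indicators. Since $f_t$ is $O(k)$-Lipschitz on $U$, we have $\|f_t-Pf_t\|\lesssim\delta'$. By (2),
$$\|f_t\|_{(s)}\le C\delta'+\Big(s\sum_j|\langle f_t,P\psi_j\rangle|^4\Big)^{1/4}.$$
The projection $P$ acts by averaging, and $\sum_j\|P\psi_j\|^2\le\operatorname{rank}P$. Hence the functions $g_j(x)=\rho(x)\overline{P\psi_j(x)}$ satisfy
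$$|g_j|\lesssim_\delta B,\qquad\int|g_j|^2dx\lesssim_\delta1,\qquad\sum_j\int|g_j|^2dx\lesssim_{\delta,\delta'}k^d.$$

**Step 3: Sum the fourth moments.** For every $x$,
$$\int\frac{|g_j(y)|^2\,dy}{(|x-y|+k^{-1/2})^d}\lesssim_\delta\min\big\{k^{d/2},\ B^2\log(e+k^{d/2}/B^2)\big\}\asymp\frac{k^d}{s_*}.$$
The first bound uses only the $L^2$ norm of $g_j$. For the second, use the supremum bound where $|x-y|\le B^{-2/d}$ and the $L^2$ bound elsewhere.

Since $|\nu|\asymp_\delta k$, Lemma 2 yields
$$\sum_j\mathbb E_t|\langle f_t,P\psi_j\rangle|^4\lesssim_{\delta,\delta'}k^{-2d}\cdot\frac{k^d}{s_*}\cdot k^d=\frac1{s_*}.$$
Combining the three steps,
$$(\mathbb E_tG_s(T_t))^{1/2}\le C\delta^{1/2}+CJ\delta'+C_{\delta,\delta'}(s/s_*)^{1/4}.$$
Choose $\delta$, then $\delta'$, then $c$. $\square$

By Lemma 1 and (1), at least a constant multiple of $s_*$ samples is needed for every LASSO-EDMD or QCBP-EDMD minimizer to be accurate.

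The consequence for the guarantees of [6] is stronger. Let $K_m=(\langle\phi_i\circ T,\psi_j\rangle)_{i,j}$ have rows $\mathbf k_i$. Those guarantees bound $\|K-K_m\|_F^2$ in terms of $\sum_i\sigma_s(\mathbf k_i)^2/s$, where $\sigma_s$ is the $\ell_1$ best $s$-term error. Stechkin's inequality [7, Chapter 2] gives
$$\sum_i\frac{\sigma_s(\mathbf k_i)^2}{s}\ge\|K_m\|_F^2-l\,G_{2s}(T).$$
If $2s\le cs_*$, this sum is on average at least the error of the zero matrix minus $\epsilon l$. If $2s>cs_*$, then $m\ge s\gtrsim\sqrt l$ and $B^2s\gtrsim l/\log l$. The sampling condition of [6] then requires
$$n\gtrsim B^2s\log^2(2s)\log(2m)\gtrsim l\log^2l .$$

## 4 Attaining the bound with a Besicovitch dictionary

This section shows that Theorem 2 cannot be improved. Fix a closed cube $Y\subset(-1,1)^d$ and $M>0$. Let $\mathcal T$ be the set of maps $T:\mathbb X\to Y$ with $\|T\|_{C^3}\le M$.

**Theorem 3 (An optimal dictionary).** *Let $0<\epsilon<1$. There is $C=C(d,Y,M,\epsilon)$ such that, for classical features of any degree $k\ge1$ and any $B\ge1$, some orthonormal dictionary bounded by $B$, with $m\le Cl$, has the following properties.*

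*(a) For every $T\in\mathcal T$, some $Cs_*$-sparse matrix $K$ satisfies $\mathcal E_T(K)\le\epsilon$.*

*(b) Let $0<\zeta<1$, and draw*
$$n\ge C\,s_*\log^2(e+\sqrt l/B^2)\,\log(2l/\zeta)$$
*points i.i.d. from $\rho$. There is $\lambda>0$, independent of $T$ and of the sample points, such that with probability at least $1-\zeta$, for all $T\in\mathcal T$, every LASSO-EDMD minimizer satisfies $\mathcal E_T(K)\le\epsilon$.*

On a cell of side $k^{-1/2}$, an evolved feature has only a few significant frequencies. To obtain bounded functions, we must combine Fourier modes from many cells. We first shift the frequencies in each cell so that, for every map, many cells share the same shifted frequency.

The shifts come from the digit construction of Besicovitch sets in Keich [10]. The idea that one choice of shifts can serve all smooth curves goes back to Sawyer [14]; see also [13, 18]. Besicovitch arrangements of wave packets were used in [1] to disprove an endpoint restriction estimate.

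**Lemma 3.** *Let $M_1\ge1$ and $R=2^N$. There is a map $v:\{0,\dots,R-1\}^d\to\mathbb Z^d$, with $|v|\lesssim R$, that has the following property. If $g\in C^2([0,R]^d;\mathbb R^d)$ has symmetric derivative, $\|Dg\|\le M_1$ and $\|D^2g\|\le M_1/R$, then the points $g(c)-v(c)$ can be covered by $O(R^d/(N+1))$ unit cubes. The constants depend only on $d$ and $M_1$.*

*Proof.* For $N<12$, take $v=0$. Otherwise write $c=\sum_{j<N}2^jc_j$ with $c_j\in\{0,1\}^d$. Put $\mu_j=M_1(6j/N-3)$, and let $v(c)$ be a lattice point nearest to $\sum_{j<N}\mu_j2^jc_j$.

Let $j_0=\lfloor N/3\rfloor$ and $j_1=\lceil2N/3\rceil$. On a dyadic cube of side $2^{j_1}$, the matrix $Dg$ varies by $O(2^{-N/3})=O(1/N)$. Take an eigenvalue $\mu$ and a unit eigenvector $\mathbf e$ of $Dg$ at a corner of this cube. Since $|\mu|\le M_1$, some $j\in[j_0,j_1]$ has $|\mu_j-\mu|\le6M_1/N$. Note that $2^j\gtrsim N$.

Suppose $c$ and $c'$ lie in one dyadic subcube of side $2^j$. Only their digits below $j$ differ, and $\sum_{i<j}|\mu_i-\mu_j|2^i\lesssim2^j/N$. Therefore
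$$v(c)-v(c')=\mu(c-c')+O(2^j/N).$$
By the symmetry of $Dg$, we also have
$$\mathbf e\cdot(g(c)-g(c'))=\mu\,\mathbf e\cdot(c-c')+O(2^j/N).$$
So $g-v$ maps the subcube into a set of diameter $O(2^j)$ whose width in the direction $\mathbf e$ is $O(2^j/N)$. Such a set is covered by $O(2^{jd}/N)$ unit cubes. Sum over the subcubes, and then over the cubes of side $2^{j_1}$. $\square$

*Proof of Theorem 3.* **Step 1: Define the dictionary.** Substitute $x_i=2u_i-1$ or $x_i=\cos\pi u_i$, so that $\rho$ becomes Lebesgue measure on $[0,1]^d$. As functions of $u$, the maps $T\in\mathcal T$ remain uniformly bounded in $C^3$.

Let $H$ be the power of two in $[\sqrt k,2\sqrt k)$. Let $R=2^N$, with $N\ge0$ minimal such that $(H/R)^d\le B^2$. Then $R\le H$ and $R^d\asymp\max\{1,\sqrt l/B^2\}$. With $s_0=R^{2d}/(N+1)$, we have
$$(H/R)^d\,s_0\asymp s_*,\qquad N+1\asymp\log(e+\sqrt l/B^2).\tag{10}$$
The phases $S(u)=\nu\cdot\vartheta_p(Tu)/(2\pi H^2)$ have derivatives of orders $1$ to $3$ bounded by a constant $M_1\ge1$. Take $v$ from Lemma 3.

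Divide $[0,1)^d$ into *blocks* of side $R/H$, with lower corners $u_b$. Divide each block into *cells* of side $1/H$, with lower corners $u_b+c/H$. On a cell, use the coordinate $y=H(u-u_b)-c\in[0,1)^d$. Set
$$e_{b,c,a}=H^{d/2}e^{2\pi\mathrm i(a+v(c))\cdot y}\,1_{\mathrm{cell}(b,c)},\qquad\psi_{b,r,a}=R^{-d/2}\sum_ce^{2\pi\mathrm i\,r\cdot c/R}\,e_{b,c,a}.$$
Here $r\in\{0,\dots,R-1\}^d$, $a\in\mathbb Z^d$ and $|a|_\infty\le C_1H$, with $C_1$ fixed below.

The $e_{b,c,a}$ are orthonormal, and the $\psi_{b,r,a}$ arise from them by a discrete Fourier transform in $c$. So the $\psi_{b,r,a}$ are orthonormal. Each has modulus $(H/R)^{d/2}\le B$ on its block and vanishes elsewhere. Their number is $O(C_1^d\,l)$.

**Step 2: Approximate each evolved feature.** Fix a small $\delta>0$, and let $f=\phi_\nu\circ T$. Consider one term of (8) and one block. The map $g(c)=H\nabla S(u_b+c/H)$ satisfies the hypotheses of Lemma 3. Let $\xi_c$ be a lattice point nearest to $g(c)$.

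On the cell $c$, the phase $H^2S-\xi_c\cdot y$ has gradient $O(1)$ in $y$. The term therefore equals $e^{2\pi\mathrm i\xi_c\cdot y}A(y)$, where all the functions $A$ that occur form a uniformly bounded, equicontinuous family on $[0,1]^d$.

Replace $A$ by its Fejér mean of order $W=W(\delta)$. This mean is bounded by $\sup|A|$, and for large $W$ it is within $\delta$ of $A$ on $[\delta,1-\delta]^d$. Summing over terms and cells, we obtain a function $\tilde f$ with
$$|f|+|\tilde f|\lesssim1\ \text{ everywhere},\qquad|f-\tilde f|\lesssim\delta\ \text{ outside }Z.\tag{11}$$
The set $Z$ is the union of the boundary layers of the cells. It occupies a fraction at most $2d\delta$ of each block and does not depend on $T$ or $\nu$.

On a block, $\tilde f$ involves only those $e_{b,c,a}$ for which $|a-(g(c)-v(c))|_\infty\le W+1$ for one of the terms. These indices satisfy $|a|_\infty\lesssim_\delta H$, which fixes $C_1$. By Lemma 3, only $O_\delta(R^d/(N+1))$ distinct values of $a$ occur. Each accounts for $R^d$ dictionary functions, so $\tilde f$ has $O_\delta(s_0)$ nonzero coefficients per block.

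Since $\|f-\tilde f\|^2\lesssim\delta$, part (a) follows from (10).

**Step 3: Recover from samples.** The LASSO problem separates over rows and blocks. Let $V=(R/H)^d$ be the volume of a block, and put $\bar n=nV$. On a block, the functions $\sqrt V\psi_{b,r,a}$ are unimodular and orthonormal for the normalized measure.

Let $\mathbf A$ be the matrix of their values at the samples in the block, and let $\mathbf y$ be the vector of values of $f$, both divided by $\sqrt{\bar n}$. In terms of the coefficients $\mathbf z$ in this system, the subproblem is
$$\min_{\mathbf z}\ \|\mathbf A\mathbf z-\mathbf y\|_2^2+\frac{\lambda}{n\sqrt V}\|\mathbf z\|_1 .$$
By Step 2, the coefficients $\tilde{\mathbf z}$ of $\tilde f$ satisfy $\|\tilde{\mathbf z}\|_2\lesssim1$, and hence $\|\tilde{\mathbf z}\|_1\le L:=C_\delta\sqrt{s_0}$. Choose $\lambda=\delta n\sqrt V/L$, and put $s_1=\lceil L^2/\delta\rceil$.

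We use the restricted isometry theorem [3, Theorem 2.3]. Suppose an orthonormal system of $m'$ unimodular functions is sampled at $n'\ge Cs_1\log^2(2s_1)\log(em')$ i.i.d. points. Then, with probability at least $1-2e^{-cn'/s_1}$, its normalized sampling matrix has restricted isometry constant at most $1/2$ at order $s_1$.

By (10), the hypothesis on $n$ makes $\bar n$ a large multiple of $s_0(N+1)^2\log(2l/\zeta)$. Apply Chernoff's bound, then the theorem just quoted conditionally on the block counts, and then a union bound. With probability at least $1-\zeta$, every block satisfies:

- It contains between $\bar n/2$ and $2\bar n$ samples.
- At most $4d\delta\bar n$ of them lie in $Z$.
- $\frac14\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le3\|\mathbf z\|_2^2$ for all $s_1$-sparse $\mathbf z$.

This event does not depend on $T$ or $\nu$. On it, (11) gives $\|\mathbf A\tilde{\mathbf z}-\mathbf y\|_2^2\lesssim\delta$. Comparing any minimizer $\hat{\mathbf z}$ with $\tilde{\mathbf z}$, we find that $\mathbf h=\hat{\mathbf z}-\tilde{\mathbf z}$ satisfies
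$$\|\mathbf A\mathbf h\|_2\lesssim\sqrt\delta,\qquad\|\mathbf h\|_1\lesssim L.$$
Split $\mathbf h$ into groups $\mathbf h_0,\mathbf h_1,\dots$ of $s_1$ entries, in decreasing order of modulus. Then $\sum_{i\ge1}\|\mathbf h_i\|_2\le\|\mathbf h\|_1/\sqrt{s_1}$, and the third property gives
$$\|\mathbf h\|_2\lesssim\|\mathbf A\mathbf h\|_2+\|\mathbf h\|_1/\sqrt{s_1}\lesssim\sqrt\delta .$$
Summing the squared errors over the blocks with weights $V$, and using (11), yields $\mathcal E_T(K)\lesssim\delta$. Taking $\delta$ small proves (b). $\square$

Suppose $\mathcal T$ contains a family satisfying Assumption 1, and fix $\epsilon<(2/\pi)^d$. For large $l$, Theorems 2 and 3 give the following orders for the best dictionary. The last column is the number of samples needed for every LASSO-EDMD minimizer to be accurate on $\mathcal T$, at a fixed confidence level.

| Bound on the dictionary | Optimal row sparsity | Samples |
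|---|---|---|
| $B$ fixed | $l/\log l$ | between $l/\log l$ and $l\log^2l$ |
| $B=l^\beta$, $0<\beta<1/4$ | $l^{1-2\beta}/\log l$ | between $l^{1-2\beta}/\log l$ and $l^{1-2\beta}\log^2l$ |
| $B\ge l^{1/4}$ | $\sqrt l$ | between $\sqrt l$ and $\sqrt l\log l$ |

## 5 Discussion

For growing classical feature dictionaries and nondegenerate families of maps, a uniform bound on the expansion dictionary limits the saving from sparsity to one logarithm. A polynomial saving is possible if $B$ grows like a power of $l$. In the general guarantee of [6], the factor $B^2$ cancels this saving. Theorem 3 avoids that factor because its dictionary separates into blocks.

The lower bounds have a definite scope. They do not contradict the Lorenz-96 experiment in [6], which uses features of degree one. They are averages, and special maps can be much sparser: $x\mapsto2x^2-1$ has at most one nonzero entry per row in the Chebyshev dictionary. They concern sparse matrices, so they do not exclude an accurate dense minimizer when the $\ell_1$ problem has several solutions. Nor are they information-theoretic: if $T_0$ is known, a bounded number of snapshots identifies $T_0+Q_t$.

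Three questions remain open. The first is whether the loss $l^\eta$ in Theorem 1 can be replaced by $\log l$ for arbitrary bounded features. In our proof, the only other loss comes from (3). The second is whether LASSO-EDMD can turn the logarithmic saving at $B=1$ into recovery from $o(l)$ samples, which Theorem 3(b) does not show. The third is to find the optimal sparsity when only one parameter varies, such as the time step of a fixed flow.
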